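\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{alg}{Procedure}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\vv}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathcal{R}}
\DeclareMathOperator*{\avg}{avg}

\title{Regression Discontinuity Inference without Smoothness Bounds:\\
Borders with Random Level and Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Honest confidence intervals in regression discontinuity designs depend on a smoothness bound
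that cannot be learned from the data. We show that, with two or more running variables, this
bound can be dropped if the treatment border is random in its level and in one further
non-degenerate direction, such as its tilt. The parameters of the border must be independent
of the sample and have a bounded density. This density may be unknown, and its scale, which we
take as known, may shrink with the sample size $n$. For bounded outcomes and a design density
bounded above and below, we construct an interval for the average effect along the realized
border whose asymptotic coverage, averaged over the border, is uniform over all measurable
response functions. Its length is of the order of the root-mean-squared error of the best of
up to $\log^2 n$ estimators supplied by the user, down to a floor that is $n^{-1/2}\log^3 n$
at a fixed scale. In the plane and at a fixed scale, one such interval has length
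$O_P(n^{-(2s+1)/(4s+4)})$ whenever the response functions and the density have $s \geq 0$
derivatives, simultaneously for all $s$. For smooth borders, this is the minimax rate. If only
the level of the border is random, then every interval with the same coverage is trivial with
high probability, even when the response functions are constant.
\end{abstract}

\section{Introduction}

Regression discontinuity designs identify causal effects by comparing units on opposite sides
of the border of a treatment region \citep{thistlethwaite1960,hahn2001}. Often the running
variable is a vector $X \in \RR^k$: It may be the location of a house relative to a school
attendance zone \citep{black1999}, a colonial jurisdiction \citep{dell2010} or a media market
\citep{keele2015}, or it may collect the components of an eligibility index. Most empirical
studies of this kind report a single effect averaged along the border \citep{cattaneo2025b}.

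Any such comparison is biased, and a confidence interval must allow for the bias.
\citet{imbens2019} show how to do this for an arbitrary treatment region: Given a bound $B$
on the second derivative of the response functions, convex optimization yields the minimax
linear estimator together with its worst-case bias. What remains is to choose $B$. In their
geographic application the response surface has strong local structure, and they take $B$ from
a spline fit, while warning that such fits can be too optimistic. No better rule can resolve
this difficulty. For a given border, an interval that is valid over a smoothness class cannot
be much shorter when the truth is smoother \citep{low1997,armstrong2018}, and continuity alone
does not allow for informative inference \citep{bertanha2020}.

These impossibility results let the response function be tailored to the exact position of
the border. Yet the case for a discontinuity design usually rests on an argument that this
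position is accidental. In this paper we take that argument as an assumption, and ask whether
it can replace $B$. The answer depends on what is accidental. A random cutoff does not suffice
(Theorem \ref{theo:cutoff}). A random cutoff together with a random tilt does: The error of
\emph{any} estimator can then be bounded from the data, up to a constant factor and down to a
nearly parametric floor, without assuming that the response functions are continuous
(Theorem \ref{theo:main}). In particular, a single interval adapts to all H\"older classes at
once (Theorem \ref{theo:rate}). Throughout, coverage is averaged over the random border. We
claim no guarantee for each individual border, and by the results just cited none is possible.

\subsection{Inference with a Randomly Tilted Border}
\label{sec:tilt}

Consider first two running variables $X_i = (V_i, Z_i)$ and the treatment rule
\begin{equation}
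\label{eq:tilt}
W_i = \ind\{Z_i \geq \varphi(V_i) + \Theta_0 + \Theta_1 V_i\},
\end{equation}
where $\varphi$ is a fixed curve and $\Theta = (\Theta_0, \Theta_1)$ has a density. Suppose we
have an estimator for the mean control outcome along the border. We can also apply it to
placebo borders that lie inside the control region, and we would like to learn its error there.

To do so, take the average residual in an extremely thin strip, of width $h_0$, next to a
placebo border. This measures the error with almost no bias, but it is useless on its own, as
most such strips contain no data. We therefore compute it on two independent subsamples,
multiply the results, and average the product over a continuum of placebo borders. This gives
a nearly unbiased estimate of the mean-squared error. Its noise depends on how much two placebo
strips overlap. Parallel strips that meet do so along their whole length, and the noise is then
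of order $n^{-1}h_0^{-1/2}$. Strips with different tilts meet near a single point, and the
noise is of order $n^{-1}\log^{1/2}(1/h_0)$. With tilts, we can thus take $h_0$ small enough to
remove all bias, and still measure squared errors almost as small as $1/n$.

A second difficulty is that the real border is not exchangeable with the placebo borders, as
they all lie on one side of it, and the response function may become rougher as we approach.
We handle this by sweeping the placebo borders towards the real one and treating their errors
as a sequence to be predicted online. Online methods guarantee a small fraction of failures on
every sequence, and the random level makes the real border a typical term of the sequence.

\subsection{Inference with Generic Random Borders}
\label{sec:model}

Let $k \geq 2$ and $\xx = [-1,1]^k$, and write points of $\xx$ as $x = (v,z)$ with $z \in \RR$.
We posit independent draws $(X_i, Y_i(0), Y_i(1))$, $i = 1, \ldots, n$, from a distribution
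$P$, with $X_i = (V_i, Z_i)$ and $\mu_w(x) = \EE[Y_i(w) \mid X_i = x]$.

\begin{assu}[Population]
\label{assu:pop}
The potential outcomes lie in $[0,1]$, and $X_i$ has a density $p$ on $\xx$ with
$1/\Lambda \leq p \leq \Lambda$, for a fixed constant $\Lambda \geq 2^k$.
\end{assu}

We write $\pp_0$ for the set of all such $P$. It places no restriction on the measurable
functions $\mu_0$, $\mu_1$, or on the heterogeneity of treatment effects. The possible borders
are the graphs of
\[
\beta_\theta(v) = \varphi(v) + c + \Psi(v,u), \qquad \theta = (c,u) \in \RR \times \RR^d,
\]
where $c$ is the level and $u$ the shape. The function $\varphi$ is only required to be Borel
with $|\varphi| \leq 1/2$, and so may be kinked or fractal. The function $\Psi$ is infinitely
differentiable, with $\Psi(v,0) = 0$. We fix $\rho_0 > 0$ small enough that
$(4 + 2L_\Psi)\rho_0 \leq 1/2$, where $L_\Psi$ is the maximum of $\|\nabla_u \Psi(v,u)\|_1$
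over $\|v\|_\infty \leq 1$ and $\|u\|_\infty \leq 3\rho_0$.

\begin{assu}[Random border]
\label{assu:random}
We have $W_i = \ind\{Z_i \geq \beta_\Theta(V_i)\}$, where $\Theta$ is independent of the
sample, and $\Theta/\rho$ has a fixed, bounded density $g$ on $[-1,1]^{1+d}$. The scale is
$\rho = \rho_0 n^{-a}$ for some $0 \leq a < 1$.
\end{assu}

The analyst observes $\Theta$, $X_i$ and $Y_i = Y_i(W_i)$, and knows the family $\beta_\theta$
and the scale $\rho$, but not $g$ or $\Lambda$. The case $a > 0$ describes a border that is
accidental only in its fine position. We study the part of the border that lies over a box
$\vv \subseteq [-1,1]^{k-1}$ with non-empty interior, which may be the whole cube. Define
\begin{equation}
\label{eq:estimand}
Rf(\theta) = \int_\vv f(v, \beta_\theta(v)) \, dv, \qquad
\bar\mu_w(\theta) = \frac{R(\mu_w p)(\theta)}{Rp(\theta)}, \qquad
\tau(\theta) = \bar\mu_1(\theta) - \bar\mu_0(\theta).
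\end{equation}
Our target is $\tau(\Theta)$, the average effect for units on the realized border. It is the
usual discontinuity parameter when $Z_i - \beta_\Theta(V_i)$ is used as a scalar running
variable. By Fubini's theorem, changing $\mu_w$ or $p$ on a null set changes $\tau(\Theta)$
with probability zero. Our last assumption says that a change of shape moves different parts
of the border by different amounts.

\begin{assu}[Rank $r$]
\label{assu:rank}
For some $1 \leq r \leq k-1$ and $c_\Psi > 0$, we have
$\|\nabla_u \Psi(v,u) - \nabla_u \Psi(\tilde v, u)\|_2 \geq c_\Psi \|v - \tilde v\|_2$
whenever $\|u\|_\infty \leq 3\rho_0$ and $v, \tilde v \in \vv$ differ only in their first $r$
coordinates.
\end{assu}

Rank $r$ implies rank 1, which is all that Theorem \ref{theo:main} needs. There are two leading
examples. Tilts $\Psi(v,u) = u_1v_1 + \cdots + u_rv_r$ have rank $r$ for every $\varphi$; this
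covers \eqref{eq:tilt}, as well as eligibility indices with $r$ accidental coefficients. Rigid
shifts $\Psi(v,u) = \varphi(v-u) - \varphi(v)$ have rank $k-1$ if $\varphi$ is smooth and
strongly convex near $\vv$, and $\rho_0$ is small. In both examples, all placebo borders used
below are tilts or shifts of the realized one.

\subsection{Related Work}

Bias-aware inference for discontinuity designs is developed by
\citet{armstrong2018,armstrong2020} and \citet{imbens2019}. Their guarantees hold for a given
border and allow for discrete running variables, which ours do not, but they need a smoothness
bound. \citet{ghosh2025} estimate such a bound under additional smoothness, and obtain
pointwise rather than uniform coverage. For averages along a fixed border, see
\citet{cattaneo2025a}; \citet{chen2026} show that the minimax rate for such integrals is
$n^{-s/(2s+1)}$ over a H\"older class of order $s$.

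The closest precedent for Assumption \ref{assu:random} is \citet{ganong2018}, who treat the
location of a policy kink as random and use placebo locations in a permutation test. Their
test is for a sharp null hypothesis, and uses a specified distribution for the location.
\citet{kettlewell2022} use placebo thresholds to choose among estimators. Both papers work
with a scalar running variable, where the obstruction behind Theorem \ref{theo:cutoff} is present.

Coverage on average over locations has a long history in the study of confidence bands
\citep{wahba1983,hall2013}. It does not by itself yield full adaptation. For bands that cover
at most points \citep{cai2014}, as for $L_2$ confidence balls \citep{robins2006}, honesty over
a class of smoothness $s_0$ allows adaptation only up to smoothness $2s_0$, unless functions
are removed from the model; see \citet{aronow2026} for recent results of the latter kind. We
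obtain honesty at $s_0 = 0$ and, at a fixed scale, adaptation to every $s$, without removing
any functions. To our knowledge, no earlier discontinuity interval has this property.

Our tools are borrowed. Estimating the loss of a preliminary estimator on held-out data follows
\citet{robins2006}. Our threshold update is a logarithmic version of the online calibration of
\citet{gibbs2021} and \citet{angelopoulos2023}, and we select estimators by the weighted
majority algorithm of \citet{littlestone1994}. Lemma \ref{lemm:smooth} adapts the oscillatory
integral bound of \citet{hormander1973}; the gain from averaging over shifts of a curved
boundary goes back at least to \citet{kendall1948}. Our contribution is to show that crossing
borders make the loss estimable at a nearly parametric rate over all of $\pp_0$, and that this
can be turned into inference at the real border from one-sided data.

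\section{Formal Results}

\subsection{Honest Intervals with Oracle Length}

Split the sample into three folds of size $n/3$, which we take to be an integer. We describe
the control side; the treated side is its mirror image under $z \mapsto -z$. The user supplies
$M \leq \log^2 n$ \emph{candidates} $\hat\mu_1, \ldots, \hat\mu_M$ for $\bar\mu_0$. For each
$\theta$, the value $\hat\mu_m(\theta) \in [0,1]$ may be any measurable function of $\theta$,
the $X_i$ in the first fold, and the outcomes $Y_i(0)$ of those first-fold units that have
$Z_i < \beta_\theta(V_i)$. For example, the list could contain local linear regressions, or
one-sided optimized estimators for a grid of values of $B$. With
$\TT = [-2\rho, 2\rho]^{1+d}$ and $\avg$ denoting a Lebesgue average, the risk of the best
candidate is
\[
\rr_0(P) = \min_{1 \leq m \leq M} \ \avg_{\theta \in \TT} \
\EE\big[(\hat\mu_m(\theta) - \bar\mu_0(\theta))^2\big],
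\]
and $\rr_1(P)$ is defined in the same way on the treated side. We use the tuning parameters
\begin{equation}
\label{eq:tuning}
J = \lceil \log^2 n \rceil, \quad b = \frac{\rho}{\log^3 n}, \quad
\delta = 2(2 + L_\Psi) b, \quad h_0 = \frac{1}{n^{2}}, \quad \eta = \frac{\log^6 n}{n\rho}.
\end{equation}
Let $\kappa_\theta(v,z) = h_0^{-1}\ind\{v \in \vv, \ -h_0 < z - \beta_\theta(v) < 0\}$. The
thin-strip residuals of Section \ref{sec:tilt} are
\[
\hat D_m^{(l)}(\theta) = \frac{3}{n} \sum_{i \text{ in fold } l}
\big(\hat\mu_m(\theta) - Y_i(0)\big) \kappa_\theta(X_i), \qquad l = 2, 3.
\]

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\begin{alg}\label{alg:main}\textsc{Placebo-Calibrated Inference at Level $1-\alpha$}
\begin{enumerate}
\item Draw $I$ uniformly from $\{1, \ldots, J\}$ and $O$ uniformly from $[-b,b]^{1+d}$. With
$e_0 = (1,0,\ldots,0)$, set $T = \Theta - O - I\delta e_0$ and
$\bb_j = T + j\delta e_0 + [-b,b]^{1+d}$.
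\item For $j < I$ and all $m$, compute the scores
$\hat S_{jm} = \avg_{\theta \in \bb_j} \hat D_m^{(2)}(\theta) \hat D_m^{(3)}(\theta)$.
\item Set $y_1 = 0$. For $j = 1, \ldots, I$:
\begin{enumerate}
\item Set the threshold $q_j = 2^{\lfloor y_j \rfloor}\eta$.
\item Draw $m_j$, choosing $m$ with probability proportional to $2^{-A_{jm}}$, where $A_{jm}$
counts the rounds $j' < j$ with $q_{j'} = q_j$ and $\hat S_{j'm} > q_j$.
\item If $j < I$, set $E_j = \ind\{\hat S_{jm_j} > q_j\}$ and
$y_{j+1} = \max\{0, \, y_j + E_j - \alpha/4\}$.
\end{enumerate}
\item Set $\hat\mu^{(0)} = \hat\mu_{m_I}(\Theta)$ and $q^{(0)} = q_I$. Repeat steps 1--3 on
the treated side, with new draws, to get $\hat\mu^{(1)}$ and $q^{(1)}$.
\item With $\hat Q = (2nb)^{-1} \#\{i : V_i \in \vv, \ -b < Z_i - \beta_\Theta(V_i) < 0\}$, report
\[
\ii_\alpha = \hat\mu^{(1)} - \hat\mu^{(0)} \ \pm \
5 \Big(\sqrt{q^{(0)}} + \sqrt{q^{(1)}}\Big) \Big/ \Big(\sqrt{\alpha} \, \hat Q\Big),
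\]
or the whole line if $\hat Q = 0$.
\end{enumerate}
\end{alg}}}
\end{center}

The procedure only uses observed outcomes. For large $n$, if $j < I$ and $\theta \in \bb_j$,
then $\beta_\theta - \beta_\Theta \leq -\delta + 2b(1 + L_\Psi) < 0$, so every unit below the
placebo border $\beta_\theta$ is a control. In our main result, $\PP$ refers to the sample,
the border and the auxiliary draws, and $|\ii_\alpha|$ is the length of the interval.

\begin{theo}
\label{theo:main}
Suppose that Assumptions \ref{assu:pop}--\ref{assu:rank} hold, and fix $\alpha \in (0,1)$.
For any lists of at most $\log^2 n$ candidates on each side, the interval of
Procedure \ref{alg:main} is honest over $\pp_0$,
\begin{equation}
\label{eq:honest}
\liminf_{n \to \infty} \ \inf_{P \in \pp_0} \PP\big[\tau(\Theta) \in \ii_\alpha\big] \geq 1 - \alpha,
\end{equation}
and its length is of the order of the error of the best candidates, down to a floor:
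\begin{equation}
\label{eq:oracle}
\lim_{K \to \infty} \limsup_{n \to \infty} \ \sup_{P \in \pp_0}
\PP\left[|\ii_\alpha| > K \sqrt{\rr_0(P) + \rr_1(P) + \frac{\log^6 n}{n\rho}}\right] = 0.
\end{equation}
\end{theo}

Coverage does not require any candidate to be consistent. Conversely, if $a = 0$ and a
parametric candidate on each side happens to have risk $O(1/n)$, then the interval has length
$O_P(n^{-1/2}\log^3 n)$, although it remains valid for all measurable response functions.

The proof uses $g$ only through $\|g\|_\infty$ and its $L_1$ modulus of continuity. The theorem
thus holds uniformly over any family of densities with a common bound on both, and $g$ may
depend on $P$ within such a family. In this sense, the border may be aimed at coarse features
of the population.

\subsection{Adaptation to Unknown Smoothness}

For $s > 0$, let $\|f\|_{(s)}$ be the largest of the supremum norms on $\xx$ of the partial
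derivatives of $f$ of order less than $s$, and of the H\"older constants, with exponent
$s - \lceil s \rceil + 1$, of those of order $\lceil s \rceil - 1$. For $B \geq 1$, let
$\pp_s(B)$ consist of the $P \in \pp_0$ for which $p$, $\mu_0$ and $\mu_1$ all have norm at
most $B$, and set $\pp_0(B) = \pp_0$. The case $s = 2$ corresponds to a bound on second
derivatives.

A simple list of candidates suffices for all these classes. For each integer $\nu \geq 1$, fix
a bounded function $K_\nu$ that vanishes outside $(-1,0)$ and has
$\int t^j K_\nu(t) \, dt = \ind\{j = 0\}$ for $0 \leq j < \nu$. The \emph{kernel list} consists
of the ratios
\begin{equation}
\label{eq:kernel}
\frac{\sum_i Y_i(0) \, K_\nu\big((Z_i - \beta_\theta(V_i))/h\big)}
{\sum_i K_\nu\big((Z_i - \beta_\theta(V_i))/h\big)}, \qquad
h = \rho e^{-j}, \quad 1 \leq \nu, j \leq \log n,
\end{equation}
clipped to $[0,1]$, and set to 0 when undefined. The sums run over first-fold units with
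$V_i \in \vv$. Define
\[
h_n = \left(\frac{\rho^r}{n}\right)^{1/(2s+r+1)}, \qquad
\varepsilon_n = \frac{1}{\sqrt{nh_n}} \asymp n^{-\frac{2s + r(1-a)}{2(2s+r+1)}}.
\]

\begin{theo}
\label{theo:rate}
Suppose that Assumptions \ref{assu:pop}--\ref{assu:rank} hold, and let $B \geq 1$ and
$s \geq 0$ with $a < 1/(2s+1)$.
\begin{enumerate}
\item[(a)] With the kernel list, which does not depend on $s$ or $B$, we have
$|\ii_\alpha| = O_P(\varepsilon_n)$ uniformly over $\pp_s(B)$.
\item[(b)] Suppose also that $\varphi$ is infinitely differentiable, and that $\Psi$ depends on
$v$ only through its first $r$ coordinates, as is automatic when $r = k-1$. There is a constant
$C$ such that, for every $y > 0$ and all large $n$, every estimator $\hat\tau$ has
$\PP[|\hat\tau - \tau(\Theta)| \leq y\varepsilon_n] \leq Cy$ for some $P \in \pp_s(B)$.
Likewise, every interval $\ii$ with coverage at least $1-\alpha$ over $\pp_s(B)$ has
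$\PP[|\ii| \leq 2y\varepsilon_n] \leq \alpha + Cy$ for some $P \in \pp_s(B)$.
\end{enumerate}
\end{theo}

Under the conditions of part (b), an interval that is honest over $\pp_0$ thus matches the
rate of the best estimator that knows $s$ and $B$, with no logarithmic penalty. In the plane
with $a = 0$, its length is of order at most $n^{-1/4}$ with no smoothness, and $n^{-5/12}$
with bounded second derivatives. The latter is faster than the rate $n^{-2/5}$ for a fixed
border, because no single response function can be least favorable for many crossing borders
at once. The improvement persists for all $a < 1/5$, that is, whenever the border is
accidental at a scale polynomially larger than the usual bandwidth $n^{-1/5}$.

\subsection{A Random Cutoff Is Not Enough}

It is natural to ask whether Assumption \ref{assu:rank} can be dropped. Our last result shows
that, when all possible borders are parallel, honesty over $\pp_0$ leaves no room for
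informative inference.

\begin{theo}
\label{theo:cutoff}
Let $\Psi \equiv 0$, and let the level be independent of the sample, with any known
distribution on $(-1/2, 1/2)$. Let $P^\circ$ make $X_i$ uniform, and the potential outcomes
fair coin flips independent of $X_i$. For any $n$, if a possibly randomized interval $\ii$
covers $\tau(\Theta)$ with probability at least $1-\alpha$ for all $P \in \pp_0$, then under
$P^\circ$ it contains all of $[-1,1]$ with probability at least $1 - 2\alpha$.
\end{theo}

At the same distribution $P^\circ$, with $a = 0$ and a random tilt, the kernel list has risk
$O(1/n)$, and Theorem \ref{theo:main} gives an honest interval of length
$O_P(n^{-1/2}\log^3 n)$.

\section{Discussion}

We have shown that an assumption on how the border was drawn can take the place of a
smoothness bound, provided that the possible borders cross. Neither assumption implies the
other. Ours rules out sorting around the realized border, and it is implausible for a border
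that follows a river or a highway. We close with three limitations.

\paragraph{Finite samples}
The choices in \eqref{eq:tuning} were made to keep the proofs short, and the floor $\eta$ is
not small at common sample sizes. The interval is also conservative, as it converts a
mean-squared error into a quantile by Markov's inequality. We make no claim that
Procedure \ref{alg:main} is competitive in practice as it stands.

\paragraph{Degenerate families}
Theorems \ref{theo:main} and \ref{theo:cutoff} do not cover families whose rank drops at some
points of $\vv$, such as shifts of a curve with an inflection. One can restrict $\vv$ to a
strictly curved arc, at the cost of changing the estimand. The best power of $\log n$ in
\eqref{eq:oracle} is also open.

\paragraph{Discrete running variables}
Thin strips detect fine structure because the running variable has a density. On a lattice,
the effect along the border is generally not point identified, and it would be interesting to
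know what a random border can contribute there.

\begin{thebibliography}{99}
\bibitem[Angelopoulos et al.(2023)]{angelopoulos2023} A. Angelopoulos, E. Cand\`es and R. Tibshirani. Conformal PID control for time series prediction. \emph{NeurIPS}, 2023.
\bibitem[Armstrong and Koles\'ar(2018)]{armstrong2018} T. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86, 2018.
\bibitem[Armstrong and Koles\'ar(2020)]{armstrong2020} T. Armstrong and M. Koles\'ar. Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics}, 11, 2020.
\bibitem[Aronow and Lopatto(2026)]{aronow2026} P. M. Aronow and P. Lopatto. Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309, 2026.
\bibitem[Bertanha and Moreira(2020)]{bertanha2020} M. Bertanha and M. Moreira. Impossible inference in econometrics: Theory and applications. \emph{Journal of Econometrics}, 218, 2020.
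\bibitem[Black(1999)]{black1999} S. Black. Do better schools matter? Parental valuation of elementary education. \emph{Quarterly Journal of Economics}, 114, 1999.
\bibitem[Cai et al.(2014)]{cai2014} T. Cai, M. Low and Z. Ma. Adaptive confidence bands for nonparametric regression functions. \emph{Journal of the American Statistical Association}, 109, 2014.
\bibitem[Cattaneo et al.(2025a)]{cattaneo2025a} M. Cattaneo, R. Titiunik and R. Yu. Estimation and inference in boundary discontinuity designs: Location-based methods. arXiv:2505.05670, 2025.
\bibitem[Cattaneo et al.(2025b)]{cattaneo2025b} M. Cattaneo, R. Titiunik and R. Yu. Boundary discontinuity designs: Theory and practice. arXiv:2511.06474, 2025.
\bibitem[Chen and Gao(2026)]{chen2026} X. Chen and W. Y. Gao. Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673, version of March 2026.
\bibitem[Dell(2010)]{dell2010} M. Dell. The persistent effects of Peru's mining mita. \emph{Econometrica}, 78, 2010.
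\bibitem[Ganong and J\"ager(2018)]{ganong2018} P. Ganong and S. J\"ager. A permutation test for the regression kink design. \emph{Journal of the American Statistical Association}, 113, 2018.
\bibitem[Ghosh et al.(2025)]{ghosh2025} A. Ghosh, G. Imbens and S. Wager. PLRD: Partially linear regression discontinuity inference. arXiv:2503.09907, 2025.
\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021} I. Gibbs and E. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem[Hahn et al.(2001)]{hahn2001} J. Hahn, P. Todd and W. van der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69, 2001.
\bibitem[Hall and Horowitz(2013)]{hall2013} P. Hall and J. Horowitz. A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Annals of Statistics}, 41, 2013.
\bibitem[H\"ormander(1973)]{hormander1973} L. H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Arkiv f\"or Matematik}, 11, 1973.
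\bibitem[Imbens and Wager(2019)]{imbens2019} G. Imbens and S. Wager. Optimized regression discontinuity designs. \emph{Review of Economics and Statistics}, 101, 2019. arXiv:1705.01677.
\bibitem[Keele and Titiunik(2015)]{keele2015} L. Keele and R. Titiunik. Geographic boundaries as regression discontinuities. \emph{Political Analysis}, 23, 2015.
\bibitem[Kendall(1948)]{kendall1948} D. Kendall. On the number of lattice points inside a random oval. \emph{Quarterly Journal of Mathematics}, 19, 1948.
\bibitem[Kettlewell and Siminski(2022)]{kettlewell2022} N. Kettlewell and P. Siminski. Optimal model selection in RDD and related settings using placebo zones. Working paper, 2022.
\bibitem[Littlestone and Warmuth(1994)]{littlestone1994} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.
\bibitem[Low(1997)]{low1997} M. Low. On nonparametric confidence intervals. \emph{Annals of Statistics}, 25, 1997.
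\bibitem[Robins and van der Vaart(2006)]{robins2006} J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34, 2006.
\bibitem[Thistlethwaite and Campbell(1960)]{thistlethwaite1960} D. Thistlethwaite and D. Campbell. Regression-discontinuity analysis: An alternative to the ex post facto experiment. \emph{Journal of Educational Psychology}, 51, 1960.
\bibitem[Wahba(1983)]{wahba1983} G. Wahba. Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{Journal of the Royal Statistical Society B}, 45, 1983.
\end{thebibliography}

\section{Appendix: Proofs}

Constants $C$ may change from line to line, but do not depend on $n$ or $P$. All $o(1)$ terms
are uniform in $P$, and $n$ is assumed to be large. Assumption \ref{assu:pop} gives
$|\vv|/\Lambda \leq Rp \leq \Lambda|\vv|$ on $\TT$, where $|\vv|$ is the volume of $\vv$.

\subsection{Three Lemmas}

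The first lemma bounds the bias from replacing a border with a strip. For a finite signed
measure $\lambda$ on $[-1,1]$, define $R_{\lambda,h}f(c,u) = \int Rf(c + ht, u) \, d\lambda(t)$.
We say that $\lambda$ has $\nu$ vanishing moments if $\int t^j d\lambda = 0$ for $0 \leq j < \nu$.

\begin{lemm}
\label{lemm:smooth}
Let Assumption \ref{assu:rank} hold, let $0 < h \leq \rho$, and let $\lambda$ have $\nu$
vanishing moments. With constants that may depend on $\lambda$ and $s$:
\begin{enumerate}
\item[(a)] If $\nu \geq r/2$, then $\avg_\TT (R_{\lambda,h}f)^2 \leq C (h/\rho)^r \|f\|_\infty^2$
for all bounded Borel $f$.
\item[(b)] If $s > 0$ and $\nu \geq \lceil s \rceil + r/2$, then
$\avg_\TT (R_{\lambda,h}f)^2 \leq C h^{2s}(h/\rho)^r \|f\|_{(s)}^2$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) On $\TT$, the function $R_{\lambda,h}f$ only involves values of $f$ in the band
$|z - \varphi(v)| \leq (3 + 2L_\Psi)\rho$. Let
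$F(v,y) = f(v, \varphi(v) + y)\ind\{|y| \leq (3 + 2L_\Psi)\rho\}$, so that
$\|F\|_2^2 \leq C\rho\|f\|_\infty^2$. For $c \in \RR$ and $\|\omega\|_\infty \leq 3$, set
\[
G(c,\omega) = \int_\vv \int F\big(v, \, c + ht + \Psi(v, \rho\omega)\big) \, d\lambda(t) \, dv.
\]
This equals $R_{\lambda,h}f(c, \rho\omega)$ when $(c, \rho\omega) \in \TT$. Taking Fourier
transforms of $G$ in $c$ and of $F$ in $y$,
\[
\hat G(\zeta, \omega) = \left(\int e^{ih\zeta t} d\lambda(t)\right)
\int_\vv e^{i\zeta\Psi(v,\rho\omega)} \hat F(v, \zeta) \, dv.
\]
The first factor has modulus at most $C\min\{1, |h\zeta|^\nu\} \leq C|h\zeta|^{r/2}$.

To bound the second factor, write $v = (v', v'')$ with $v' \in \RR^r$, and fix $v''$. Let
$\vartheta \geq 0$ be smooth, equal to 1 on $[-2,2]^d$, and supported in $(-3,3)^d$. For
$v = (v', v'')$ and $\tilde v = (\tilde v', v'')$, consider
\[
\Xi(v', \tilde v') = \int \vartheta(\omega) \,
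e^{i\zeta\rho\|v - \tilde v\|_2 H(\omega)} d\omega, \qquad
H(\omega) = \frac{\Psi(v,\rho\omega) - \Psi(\tilde v, \rho\omega)}{\rho\|v - \tilde v\|_2}.
\]
Assumption \ref{assu:rank} gives $\|\nabla H\|_2 \geq c_\Psi$. As $\Psi$ is smooth and
$\rho \leq 1$, each derivative of $H$ of positive order is bounded uniformly in $v$,
$\tilde v$ and $\rho$. Integrating by parts $r+1$ times thus yields
$|\Xi| \leq C(1 + \rho|\zeta|\,\|v' - \tilde v'\|_2)^{-r-1}$, and the integral of this bound
over either argument is at most $C(\rho|\zeta|)^{-r}$. Expanding the square and applying
Schur's test,
\[
\int \vartheta(\omega) \left|\int e^{i\zeta\Psi(v,\rho\omega)} \hat F(v,\zeta) \, dv'\right|^2 d\omega
\leq C(\rho|\zeta|)^{-r} \int |\hat F(v,\zeta)|^2 dv'.
\]
By the Cauchy--Schwarz inequality in $v''$, we get
$\int \vartheta |\hat G|^2 d\omega \leq C(h/\rho)^r \int_\vv |\hat F|^2 dv$ for all
$\zeta \neq 0$. Plancherel's theorem now gives
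$\iint \vartheta G^2 \, dc \, d\omega \leq C(h/\rho)^r \rho \|f\|_\infty^2$, and dividing by
$4^{1+d}\rho$ proves (a).

(b) Let $\sigma = \lceil s \rceil$. Take a smooth $\psi$ supported in $(-1,1)$ with
$\int t^j\psi = \ind\{j = 0\}$ for $0 \leq j < \sigma$, and set
$f_h(v,z) = \int f(v, z + ht)\psi(t) \, dt$. By our choice of $\rho_0$, this is well defined on
the band used in (a). There, Taylor's theorem gives $|f - f_h| \leq Ch^s\|f\|_{(s)}$ and
$|\partial_z^\sigma f_h| \leq Ch^{s-\sigma}\|f\|_{(s)}$.

Next, Taylor's formula at $-1$ shows that $\int \phi \, d\lambda = \int \phi^{(\sigma)} d\tilde\lambda$
for smooth $\phi$, where $\tilde\lambda$ has density
$t \mapsto \int_{(t,1]} (y-t)^{\sigma-1} d\lambda(y)/(\sigma-1)!$ on $[-1,1]$. Taking monomials
for $\phi$ shows that $\tilde\lambda$ has $\nu - \sigma \geq r/2$ vanishing moments. Hence
\[
R_{\lambda,h}f = R_{\lambda,h}(f - f_h) + h^\sigma R_{\tilde\lambda,h}(\partial_z^\sigma f_h),
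\]
and (a) applies to both terms.
\end{proof}

The second lemma bounds the overlap $\Gamma(\theta, \theta') = \int \kappa_\theta \kappa_{\theta'} \, dx$
of two thin strips. It is the reason why the loss can be estimated at a nearly parametric rate.

\begin{lemm}
\label{lemm:cross}
Under Assumption \ref{assu:rank}, every cube $\bb \subset \TT$ of side $2b$ satisfies
\[
\avg_{\theta, \theta' \in \bb} \Gamma(\theta, \theta')^2 \leq C b^{-2}\log n.
\]
\end{lemm}

\begin{proof}
Let $\mathcal{E}_v$ be the event $|\beta_\theta(v) - \beta_{\theta'}(v)| < h_0$, so that
$\Gamma \leq h_0^{-1}\int_\vv \ind(\mathcal{E}_v) \, dv$. Apply the Cauchy--Schwarz inequality
in $(v_2, \ldots, v_{k-1})$. It then suffices to bound
\begin{equation}
\label{eq:pairs}
h_0^{-2} \iint \Pr(\mathcal{E}_v \cap \mathcal{E}_{\tilde v}) \, dv_1 \, d\tilde v_1,
\end{equation}
where $v, \tilde v \in \vv$ differ only in their first coordinate, $\theta' \in \bb$ is fixed,
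and $\theta = (c,u)$ is uniform on $\bb$.

On $\mathcal{E}_v \cap \mathcal{E}_{\tilde v}$, the function
$H(u) = (\Psi(v,u) - \Psi(\tilde v,u))/|v_1 - \tilde v_1|$ lies in a fixed interval of length
$4h_0/|v_1 - \tilde v_1|$. Its gradient has norm at least $c_\Psi$, and its Hessian is
uniformly bounded. Since $b \to 0$, one of its partial derivatives has absolute value at least
$c_\Psi/(2\sqrt{d})$ on the whole cube. This constraint on $u$ therefore has probability at
most $C\min\{1, \, h_0/(b|v_1 - \tilde v_1|)\}$. Given $u$, the event $\mathcal{E}_v$ has
probability at most $h_0/b$. Thus \eqref{eq:pairs} is at most
\[
\frac{C}{b^2} \iint \min\left\{\frac{b}{h_0}, \, \frac{1}{|v_1 - \tilde v_1|}\right\}
dv_1 \, d\tilde v_1 \leq \frac{C \log n}{b^2}. \qedhere
\]
\end{proof}

The third lemma concerns step 3 of Procedure \ref{alg:main}. Let
$L = \lceil \log_2(n^4/\eta) \rceil$, and note that $L = O(\log n)$.

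\begin{lemm}
\label{lemm:track}
Run step 3 for $J$ rounds, updating in every round, on a fixed array of scores
$\hat S_{jm} \leq n^4$. Then $\sum_{j \leq J} E_j \leq \alpha J/4 + L + 1$. Moreover, for every
$m$ and every $q \geq \eta$,
\[
\EE\big[\#\{j \leq J : q_j > 4q\}\big] \leq
\frac{8}{\alpha}\Big(\#\{j \leq J : \hat S_{jm} > q\} + (L+1)\log M\Big).
\]
\end{lemm}

\begin{proof}
If $y_j \geq L$, then $q_j \geq n^4$ and $E_j = 0$. Hence $y_j < L + 1$ for all $j$, and
$\lfloor y_j \rfloor \in \{0, \ldots, L\}$. Summing $y_{j+1} - y_j \geq E_j - \alpha/4$ gives
the first claim.

Let $\ell^* \geq 0$ be the least integer with $2^{\ell^*}\eta \geq q$. Then
$2^{\ell^*}\eta < 2q$, so $q_j > 4q$ implies $y_j \geq \ell^* + 2$. Consider the increments of
$(y_j - \ell^* - 1)_+$, which starts at 0. They vanish when $y_j < \ell^*$, are at most $E_j$
otherwise, and equal $E_j - \alpha/4$ when $y_j \geq \ell^* + 2$. Their sum is non-negative, and so
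\begin{equation}
\label{eq:potential}
\frac{\alpha}{4} \, \#\{j : q_j > 4q\} \leq \sum_j E_j \ind\{y_j \geq \ell^*\}.
\end{equation}
Let $F_j$ be the probability that $E_j = 1$ given the earlier rounds, and fix a value $\ell$.
The total weight of the candidates at threshold $2^\ell\eta$ starts at $M$, and is multiplied
by $1 - F_j/2$ in each round with $\lfloor y_j \rfloor = \ell$. It ends no lower than
$2^{-N_\ell}$, where $N_\ell$ counts the rounds with $\lfloor y_j \rfloor = \ell$ and
$\hat S_{jm} > 2^\ell\eta$. Therefore
\[
\sum_j F_j \ind\{\lfloor y_j \rfloor = \ell\} \leq 2N_\ell + 2\log M.
\]
Sum over $\ell^* \leq \ell \leq L$, and use
$\sum_{\ell \geq \ell^*} N_\ell \leq \#\{j : \hat S_{jm} > q\}$. As $y_j$ is determined by the
earlier rounds, taking expectations in \eqref{eq:potential} gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}

We analyze the control side. The assumptions are invariant under reflection, so the same
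bounds hold on the treated side. For the analysis, we define $\hat S_{jm}$ for all $j \leq J$
using the potential outcomes $Y_i(0)$, and run step 3 for all $J$ rounds. This does not change
$m_I$ or $q_I$. Since $|\hat D_m^{(l)}| \leq 1/h_0$, all scores are at most $n^4$.

\paragraph{Step 1: Making the real border a typical one.}
Let $g_\rho$ be the density of $\Theta$. Under $\PP$, the conditional density of $T$ given
$(I,O)$ is $g_\rho(\cdot + O + I\delta e_0)$. Let $\PP^*$ be the law under which $T$ instead has
density $g_\rho$ independently of everything else, with $\Theta = T + O + I\delta e_0$. The
total variation distance between $\PP$ and $\PP^*$ is at most
\[
\sup\big\{\|g(\cdot + t) - g\|_1 : \|t\|_\infty \leq (J\delta + b)/\rho\big\} = o(1),
\]
because $(J\delta + b)/\rho = O(1/\log n)$ and translation is continuous in $L_1$. It thus
suffices to bound probabilities under $\PP^*$, where the following facts hold.
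\begin{enumerate}
\item[(i)] The index $I$ is uniform, and independent of $T$, the sample and the draws in step 3.
\item[(ii)] Given $I$ and all the variables in (i), $\Theta$ is uniform on $\bb_I$.
\item[(iii)] All cubes $\bb_j$ lie in $\TT$, and $\Theta$ is independent of the sample, with a
density bounded by $C/|\TT|$.
\end{enumerate}

\paragraph{Step 2: The thin strip has negligible bias.}
Given the first fold, $\hat D_m^{(l)}(\theta)$ has mean
\[
D_m(\theta) = \int \big(\hat\mu_m(\theta) - \mu_0(x)\big)\kappa_\theta(x) p(x) \, dx.
\]
Let $\lambda_0$ be the uniform distribution on $(-1,0)$ minus a unit mass at 0. Because
$0 \leq \hat\mu_m \leq 1$, we have, for all $m$,
\begin{equation}
\label{eq:proxy}
\big|D_m - (\hat\mu_m - \bar\mu_0) \, Rp\big| \leq \Delta :=
|R_{\lambda_0,h_0}p| + |R_{\lambda_0,h_0}(\mu_0p)|.
\end{equation}
Lemma \ref{lemm:smooth}(a), applied with rank 1, gives
$\avg_\TT \Delta^2 \leq Ch_0/\rho = o(\eta)$. By (iii), $\Delta(\Theta) \leq \sqrt\eta$ with
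probability $1 - o(1)$.

\paragraph{Step 3: The scores estimate the loss.}
Condition on $T$, $I$ and the first fold. Work in $L_2(\bb_I)$ with normalized Lebesgue
measure, and let $S_m = \|D_m\|^2$. The errors $\xi^{(l)} = \hat D_m^{(l)} - D_m$, $l = 2, 3$,
are independent and centered, with a common covariance operator $\Sigma$. We have
$0 \preceq \Sigma \preceq \Sigma'$, where $\Sigma'$ has kernel
\[
\frac{3}{n} \, \EE\Big[\big(\hat\mu_m(\theta) - Y_i(0)\big)\big(\hat\mu_m(\theta') - Y_i(0)\big)
\kappa_\theta(X_i)\kappa_{\theta'}(X_i)\Big]
\]
for a unit $i$ outside the first fold. This kernel is bounded in absolute value by
$3\Lambda\Gamma(\theta,\theta')/n$. By Lemma \ref{lemm:cross}, the Hilbert--Schmidt norms satisfy
\[
\|\Sigma\|_{HS} \leq \|\Sigma'\|_{HS} \leq \gamma := \frac{C\sqrt{\log n}}{nb}
= \frac{C\eta}{\log^{5/2} n}.
\]
Now $\hat S_{Im} - S_m = \langle D_m, \xi^{(2)}\rangle + \langle D_m, \xi^{(3)}\rangle +
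\langle \xi^{(2)}, \xi^{(3)}\rangle$ is a sum of uncorrelated, centered terms. Its variance is
$2\langle D_m, \Sigma D_m\rangle + \|\Sigma\|_{HS}^2 \leq 2S_m\gamma + \gamma^2$. By Chebyshev's
inequality, $|\hat S_{Im} - S_m| > (S_m + \eta)/2$ has probability at most
$2\gamma/\eta + 4\gamma^2/\eta^2$. A union bound over the $M \leq \log^2 n$ candidates shows
that, with probability $1 - o(1)$,
\begin{equation}
\label{eq:twosided}
S_m \leq 2\hat S_{Im} + \eta \quad \text{and} \quad \hat S_{Im} \leq 2S_m + \eta
\quad \text{for all } m.
\end{equation}

\paragraph{Step 4: Coverage.}
By (i) and Lemma \ref{lemm:track},
\[
\PP^*[\hat S_{Im_I} > q_I] \leq \alpha/4 + (L+1)/J = \alpha/4 + o(1).
\]
By (ii) and Markov's inequality, $\PP^*[D_{m_I}(\Theta)^2 > 4S_{m_I}/\alpha] \leq \alpha/4$.
Outside these two events, \eqref{eq:twosided} and $q_I \geq \eta$ give $S_{m_I} \leq 3q_I$ and
$D_{m_I}(\Theta)^2 \leq 12q_I/\alpha$. Combining this with Step 2, and returning to $\PP$, we
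find that
\begin{equation}
\label{eq:oneside}
Rp(\Theta) \, \big|\hat\mu^{(0)} - \bar\mu_0(\Theta)\big| \leq
\sqrt{12q_I/\alpha} + \sqrt{\eta} \leq 5\sqrt{q^{(0)}/\alpha}
\end{equation}
with probability at least $1 - \alpha/2 - o(1)$.

Given $\Theta$, the statistic $2\hat Q$ has mean $Rp(\Theta) + R_{\lambda_0,b}p(\Theta)$ and
variance at most $C/(nb) = o(1)$. By Lemma \ref{lemm:smooth}(a), its bias has second moment at
most $Cb/\rho = o(1)$. Hence, with probability $1 - o(1)$,
\begin{equation}
\label{eq:denominator}
Rp(\Theta)/4 \leq \hat Q \leq Rp(\Theta).
\end{equation}
A union bound over \eqref{eq:oneside}, its analogue on the treated side, and
\eqref{eq:denominator} proves \eqref{eq:honest}.

\paragraph{Step 5: Length.}
Let $m$ attain the minimum in $\rr_0(P)$. By (ii), (iii) and \eqref{eq:proxy},
\[
\EE^*[S_m] = \EE^*[D_m(\Theta)^2] \leq C(\rr_0(P) + \eta).
\]
Let $q = K(\rr_0(P) + \eta)$ with $K \geq 2$. Markov's inequality and \eqref{eq:twosided} give
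$\PP^*[\hat S_{Im} > q] \leq C/K + o(1)$. Apply Lemma \ref{lemm:track} conditionally on $T$ and
the sample, and use (i):
\[
\PP^*[q_I > 4q] \leq \frac{8}{\alpha}\left(\PP^*[\hat S_{Im} > q] + \frac{(L+1)\log M}{J}\right)
\leq \frac{C}{K} + o(1).
\]
Thus $q^{(w)} = O_P(\rr_w(P) + \eta)$ for $w = 0, 1$, uniformly over $\pp_0$. Together with
\eqref{eq:denominator}, this proves \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem \ref{theo:rate}}

By definition, $h_n^{2s}(h_n/\rho)^r = 1/(nh_n) = \varepsilon_n^2$. The condition
$a < 1/(2s+1)$ implies that $h_n/\rho$ and $\varepsilon_n$ tend to zero polynomially in $n$.

\paragraph{Part (a).}
Fix $\nu \geq \lceil s \rceil + r/2$. For large $n$, the list \eqref{eq:kernel} contains a
candidate with this $\nu$ and with $h$ within a factor $e$ of $h_n$. Multiply its numerator and
denominator by $3/(nh)$, and call the results $\hat N$ and $\hat N'$. They have variances at
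most $C/(nh)$. As estimators of $R(\mu_0p)$ and $Rp$, their biases are $R_{\lambda,h}(\mu_0p)$
and $R_{\lambda,h}p$, where $\lambda$ is the measure $K_\nu(t)\,dt$ minus a unit mass at 0.
This measure has $\nu$ vanishing moments. By Lemma \ref{lemm:smooth}, using part (a) if $s = 0$
and part (b) otherwise, both squared biases average at most $Ch^{2s}(h/\rho)^r$ over $\TT$.

The clipped ratio differs from $\bar\mu_0$ by at most
$C(|\hat N - R(\mu_0p)| + |\hat N' - Rp|)$. This is clear if $|\hat N' - Rp| \leq Rp/2$, and
otherwise it holds because the error is at most 1. Hence $\rr_0(P) \leq C\varepsilon_n^2$ on
$\pp_s(B)$, and similarly for $\rr_1(P)$. Finally,
$\eta/\varepsilon_n^2 = (h_n/\rho)\log^6 n \to 0$, so the claim follows from \eqref{eq:oracle}.

\paragraph{Part (b).}
Write $h = h_n$ and $w = h/\rho$, so that $h \leq w \leq 1$. Take a smooth $\psi \geq 0$
supported in $(-1,1)$ with $\sum_{j \in \mathbb{Z}} \psi(t-j) = 1$. The functions
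\[
\psi_j(v,z) = \psi\left(\frac{z - \varphi(v)}{h} - j_0\right)
\prod_{l=1}^r \psi\left(\frac{v_l}{w} - j_l\right), \qquad j \in \mathbb{Z}^{r+1},
\]
form a partition of unity on $\xx$, with at most $2^{r+1}$ non-zero terms at each point. Their
derivatives of order $l$ are $O(h^{-l})$. Let $X_i$ be uniform, let $Y_i(0) = 0$, and let
$Y_i(1)$ be Bernoulli with mean
\[
\mu_1^\xi = \frac12 + c_0 h^s \sum_j \xi_j \psi_j.
\]
As a prior, take the $\xi_j$ independent of each other and of $\Theta$, with density
$\cos^2(\pi t/2)$ on $[-1,1]$. For a small enough constant $c_0$, we have
$\mu_1^\xi \in [1/4, 3/4]$, and all these distributions belong to $\pp_s(B)$.

Condition on $\Theta = (c,u)$. Let $\mathcal{J}$ be the set of $j$ for which $\psi_j$ is not
identically zero on the border, and let $G = \sum_{j \in \mathcal{J}} \psi_j$. On the border,
$z - \varphi(v) = c + \Psi(v,u)$. This depends only on $v_1, \ldots, v_r$, and is Lipschitz with
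constant $C\rho$ because $\Psi(v,0) = 0$. It therefore varies by at most $Ch$ over a cube of
side $2w$. Consequently $|\mathcal{J}| \leq Cw^{-r}$, and $G$ is supported within vertical
distance $Ch$ of the border, so that $\int_\xx G^2 \leq Ch$. Moreover, $G = 1$ on the border.

For $0 < t \leq 1/8$, let $\xi'$ be obtained by adding $t/(c_0h^s)$ to each $\xi_j$ with
$j \in \mathcal{J}$. This adds $tG$ to $\mu_1^\xi$, and adds exactly $t$ to the functional
$\tau(\Theta)$. Let $\mathbb{Q}_0$ be the joint law of $\xi$ and the data, and let
$\mathbb{Q}_t$ be the joint law of $\xi'$ and the same data. Under $\mathbb{Q}_t$, the
coefficients follow the shifted prior, and given the coefficients the treated outcomes have
mean $\mu_1^{\xi'} - tG$.

We pass from $\mathbb{Q}_t$ to $\mathbb{Q}_0$ by first replacing the shifted prior with the
original one, and then removing the term $-tG$. Total variation is bounded by Hellinger
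distance, whose square is subadditive over products. The square root of the prior density has
a square-integrable derivative, so the first step costs at most $Cth^{-s}|\mathcal{J}|^{1/2}$.
In the second step all Bernoulli means lie in $[1/8, 7/8]$, so it costs at most
$Ct(n\int G^2)^{1/2}$. Hence
\[
\|\mathbb{Q}_t - \mathbb{Q}_0\|_{TV} \leq Ct\big(h^{-s}w^{-r/2} + \sqrt{nh}\big) \leq Ct/\varepsilon_n.
\]
Let $F$ be the distribution function of $\tau(\Theta) - \hat\tau$ under $\mathbb{Q}_0$. Under
$\mathbb{Q}_t$, the same function of the coefficients and the data has distribution function
$F(\cdot - t)$. Thus $F(x) - F(x-t) \leq Ct/\varepsilon_n$ for all $x$. Taking
$x = y\varepsilon_n$ and $t = 3y\varepsilon_n$ gives
$\mathbb{Q}_0[|\hat\tau - \tau(\Theta)| \leq y\varepsilon_n] \leq Cy$.

This bound survives averaging over $\Theta$, and so holds for some $P$ in the support of the
prior. For an interval $\ii$, let $\hat\tau$ be its midpoint. If $|\ii| \leq 2y\varepsilon_n$,
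then either $\ii$ fails to cover or $|\hat\tau - \tau(\Theta)| \leq y\varepsilon_n$. Under the
prior this has probability at most $\alpha + Cy$, which gives the second claim. \qed

\subsection{Proof of Theorem \ref{theo:cutoff}}

Let $\Theta_0$ denote the level. Partition the line into bins of length $1/N$, and let
$\sigma(t)$ be constant on each bin, with values given by independent fair bits. Take $X_i$
uniform, and set $Y_i(1) = \sigma(Z_i - \varphi(V_i))$ and $Y_i(0) = 1 - Y_i(1)$. For every
$\sigma$, this defines a member of $\pp_0$ with $\tau(\Theta) = 2\sigma(\Theta_0) - 1$.

Since $Z_i - \varphi(V_i)$ has a density, the probability $\pi_N$ that two of the $n+1$ numbers
$Z_1 - \varphi(V_1), \ldots, Z_n - \varphi(V_n), \Theta_0$ share a bin tends to zero as
$N \to \infty$. When none do, the observed outcomes and $\sigma(\Theta_0)$ are independent fair
bits, conditionally on $\Theta_0$ and the $X_i$. Under $P^\circ$, the observed outcomes have
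this same conditional law. Averaging the coverage requirement over $\sigma$ thus gives
\[
1 - \alpha \leq \tfrac12 \PP^\circ[1 \in \ii] + \tfrac12 \PP^\circ[-1 \in \ii] + \pi_N,
\]
where $\PP^\circ$ denotes probability under $P^\circ$. Letting $N \to \infty$, we conclude that
$\ii$ contains both $-1$ and $1$ with probability at least $1 - 2\alpha$. \qed

\end{document}
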